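# The Integrality Gap of Weighted Reordering Buffer Without Knapsack Covering Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the weighted Reordering Buffer Management problem, colored elements pass through a buffer of size $k$, and each switch of the output to color $c$ costs $w_c$. Let $\gamma$ bound the ratio of the largest weight to the smallest. Im and Moseley obtained an $O(\log\log\log k\gamma)$-approximation by adding variants of knapsack covering inequalities to the standard linear program. We ask how good the program is without them.

We show that its integrality gap is $(1+o(1))\ln\ln m/\ln\ln\ln m$ as $m=\min\{k,\gamma\}$ tends to infinity. To our knowledge this is the first superconstant lower bound on the gap. It needs only one color of non-unit weight, and it shows that no rounding charged to the standard program can match the guarantee of Im and Moseley. The upper bound is a deterministic rounding that improves on their earlier $O(\log\log k\gamma)$ rounding of the standard program.

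## 1 Introduction

In the Reordering Buffer Management problem [14], $n$ colored elements arrive one by one and enter a buffer that holds $k$ of them. Whenever the buffer is full, one element has to leave it. Switching the output to color $c$ costs $w_c>0$, and we seek an output order of least total cost. The problem models paint shops, rendering pipelines and other systems that batch similar work to save on changeovers. We study the offline problem with weight ratio at most $\gamma$.

Much of the progress on this problem has come from one linear program, due to Avigdor-Elgrabli and Rabani [4], which packs monochromatic blocks fractionally into the output sequence. We call it the *standard LP*. Its integrality gap is $O(\log k/\log\log k)$ for arbitrary weights [4]. The gap is $O(1)$ for uniform weights [5], and therefore $O(\gamma)$ in general.

Im and Moseley rounded the standard LP to an $O(\log\log k\gamma)$-approximation [11]. They then reached $O(\log\log\log k\gamma)$, but only after adding variants of knapsack covering inequalities [12]. They remarked that, without these inequalities, one of their rules might well lose a doubly logarithmic factor. That remark concerns one algorithm, and leaves open whether a better rounding of the standard LP could lose only a constant. Are new inequalities really necessary, and exactly how much is lost without them?

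**Results:** Let $\mathsf{OPT}_k$ and $\mathsf{LP}_k$ be the optimal integral and fractional costs with buffer size $k$. Let $\mathrm{Gap}(k,\gamma)$ be the supremum of $\mathsf{OPT}_k/\mathsf{LP}_k$ over instances of weight ratio at most $\gamma$. We determine it, including the leading constant.

**Theorem 1.** *Let $m=\min\{k,\gamma\}$. As $m\to\infty$,*
$$\mathrm{Gap}(k,\gamma)=(1+o(1))\,\frac{\ln\ln m}{\ln\ln\ln m}.$$
*For bounded $m$ the gap is $O(1)$.*

So the gap depends on the minimum of $k$ and $\gamma$, not on their product. Every $o(1)$ term in this paper depends on $m$ alone. Theorem 1 combines the next two results.

**Theorem 2.** *A deterministic polynomial-time algorithm rounds any feasible solution of the standard LP to a schedule. It increases the cost by a factor of at most $(1+o(1))\ln\ln m/\ln\ln\ln m$ as $m\to\infty$, and by $O(1)$ for bounded $m$.*

**Theorem 3.** *Let $m$ be sufficiently large, and let $k'$ be an integer with $k-2k/\ln k\le k'\le k$. There is an instance in which one color has weight at most $\gamma$, all other colors have weight $1$, and*
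$$\mathsf{OPT}_k\ge(1-o(1))\,\frac{\ln\ln m}{\ln\ln\ln m}\,\mathsf{LP}_{k'}.$$

The parameter $k'$ covers the practice, followed in [6,12], of solving the LP with a slightly smaller buffer. For $\gamma=k$, the standard LP loses $\Omega(\log\log k/\log\log\log k)$ even then, while the algorithm of [12] loses $O(\log\log\log k)$.

**Related Work:** The problem is NP-hard even with uniform weights [9]. Online, the randomized competitive ratio is $\Theta(\log\log k)$ for uniform weights [2,6], and an $O((\log\log k\gamma)^2)$-competitive algorithm for general weights is given in [3]. Shrinking the buffer by a factor of four increases the optimum by a factor of $O(\log k)$ [10], and this is tight [1]. Our lower bound exploits the same logarithmic sensitivity, through a gadget that we analyze directly.

Our algorithm builds on several known ideas. Rule (i) and the volume identity (5) appear in [5]. Charging a color against the geometric growth of its volume comes from [10,11]. Phases defined by LP cost, and a preference for colors whose phases end first, are used in [11,12]. Grouping capacities by powers of two and rounding each group separately comes from [8,13]. The only outside fact our proofs use is that interval matrices are totally unimodular.

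**Organization:** Section 2 introduces the LP and Section 3 outlines both bounds. Section 4 states the algorithm, Section 5 proves Theorem 2, and Section 6 proves Theorem 3.

## 2 Preliminaries

Element $e_i$ arrives at time $i$. Outputs take place in *slots* $k+1,\dots,k+n$, and $e_i$ may be output in slot $t$ only if $i<t$. "At time $t$" means after slot $t$ and after the arrival of $e_t$. Thus the buffer holds exactly $k$ elements at every time $t\in[k,n]$. A schedule pays $w_c$ for each maximal run of color $c$, including the first run.

A *block* $b$ is a sequence of successive elements of one color $c(b)$. They are assigned in order to consecutive slots $s_b,\dots,f_b$, each after its arrival. We say that $b$ *occupies* these slots. It is *maximal* if no later element of its color has arrived by time $f_b$.

The *mass* of a set of blocks is the sum of their variables $x_b$. Let $\beta_{i,t}$ be the mass of the blocks that output $e_i$ by time $t$. Let $e_{p(i)}$ be the previous element with the color of $e_i$, if there is one. The standard LP minimizes $\sum_b w_{c(b)}x_b$ over $x\ge0$ subject to

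$$\sum_{b\ni e_i}x_b=1\qquad\forall i, \tag{1}$$

$$\sum_{b:\,s_b\le t\le f_b}x_b=1\qquad\forall t\in[k+1,k+n], \tag{2}$$

$$\beta_{i,t}\le\beta_{p(i),t-1}\qquad\forall i,t. \tag{3}$$

Versions in the literature differ in whether they state (3) and whether they allow only maximal blocks. Our upper bound uses only (1) and (2). Our lower bound satisfies (3) and uses only maximal blocks. So the results hold for all these versions.

Constraint (2) gives
$$\sum_{i\le t}(1-\beta_{i,t})\le k,\qquad\text{with equality for }t\in[k,n]. \tag{4}$$

**Variants of Knapsack Covering Inequalities:** Let $E_{b,\le t}$ be the set of elements that $b$ outputs by time $t$. Building on [7], Im and Moseley add
$$\sum_{b\notin B'}|E_{b,\le t}\setminus E'|\,x_b\ \ge\ (t-k-|E'|)\Big(1-\sum_{b\in B'}x_b\Big) \tag{KC}$$
for every slot $t$, set of blocks $B'$ and set of elements $E'$.

Both sets are needed to gain anything. If $B'=\emptyset$, the inequality follows from $\sum_i\beta_{i,t}=t-k$ and $\beta_{i,t}\le1$. If $E'=\emptyset$, it follows from the same identity and $|E_{b,\le t}|\le t-k$.

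**Useful Lemmas and Observations:** Through Section 5, fix a feasible $x$ of cost $\mathsf{LP}$ and scale the weights into $[1,\gamma]$. Let $X_c$ be the total mass of color $c$, and let $X=\sum_cX_c$. Then $X\le\mathsf{LP}$. Since $X_c\ge1$ for every color that appears, also $\sum_cw_c\le\mathsf{LP}$.

Put $\delta=1/128$. Let $\varphi_c(t)$ be the mass of the color $c$ blocks with $s_b\le t$, plus the mass of those with $f_b\le t$. The *boundaries* of $c$ are time $0$ and the times at which $\lfloor\varphi_c/\delta\rfloor$ increases.

A *phase* of $c$ is an interval $P=[\tau,\tau')$ between consecutive boundaries. Its *deadline* is $\tau'$ and its weight is $w_c$. Its elements are the color $c$ elements that arrive during $P$. A color $c$ block *spans* $P$ if $s_b\le\tau$ and $f_b\ge\tau'$. The phase is *busy* if its spanning blocks have mass greater than $1/2$.

**Lemma 1.** *Let $P=[\tau,\tau')$ be a phase of color $c$.*

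- *(a) Every element belongs to a phase. There are $\Pi=O(X)$ phases, of total weight $O(\mathsf{LP})$.*
- *(b) The color $c$ blocks that start or end in $(\tau,\tau')$ have mass less than $\delta$. The color $c$ blocks that occupy a slot in $P$ have mass at most $2$.*
- *(c) Busy phases, of all colors, are pairwise disjoint.*
- *(d) If $P$ is not busy, $e_i$ is an element of $P$ and $t\in P$, then $\beta_{i,t}\le3/4$.*

*Proof.* (a) The blocks containing an element have mass $1$ and end after it arrives, so a boundary follows its arrival. Color $c$ has at most $2X_c/\delta$ phases.

(b) The first claim holds because $\varphi_c(\tau'-1)-\varphi_c(\tau)<\delta$. A block occupying a slot in $P$ either occupies slot $\tau$ or starts in $(\tau,\tau')$, which gives the second.

(c) Two overlapping busy phases would violate (2).

(d) A block that outputs $e_i$ by time $t$ occupies a slot in $(\tau,\tau')$. So it spans $P$, or starts or ends in $(\tau,\tau')$. Hence $\beta_{i,t}\le1/2+\delta$. ∎

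## 3 Algorithm and Analysis Overview

The lower bound has $J$ stages. In each stage, cheap colors fill most of the buffer. They are arranged so that losing about $J^2k/\ln m$ positions multiplies their cost by $\Omega(J^2)$. The rest of the buffer holds one heavy color, and the total slightly overflows.

The LP cures the overflow by outputting a $1/q$ fraction of the heavy color, with $q$ a little larger than $J$. A schedule must pay the full heavy weight, or as much in cheap colors. The heavy color then grows by a factor $2q$, so the space a schedule freed is too small to help in the next stage. Between sizes $k/\ln m$ and $k$ there is room for about $\ln\ln m/\ln q$ stages.

The algorithm shows that this is the worst case. It first spends $O(\mathsf{LP})$ on outputs planned in advance. When it must make an unplanned output, it picks a large color for which the LP holds little besides the algorithm's own elements. We charge this output to the LP blocks containing its first element.

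Before a block starts, the outputs charged to it grow by a large factor $\rho$ each time. The planned outputs confine their sizes to a range of ratio $O(\log m)$ over long stretches of time. This gives the main term $\log_\rho\log m$.

While a block runs, the outputs charged to it shrink by a factor $\rho$ each time. Left alone, they could double the leading constant. The algorithm therefore interrupts a long decline by outputting colors whose phases are about to end.

## 4 Algorithm

If $m$ is smaller than a sufficiently large absolute constant, raise it to that constant. In either case, $k\le m$ or $\gamma\le m$. Put $\Lambda=\ln\ln m$ and
$$\epsilon=\frac{\ln^2\Lambda}{\Lambda},\qquad \rho=\frac{\Lambda}{\ln^3\Lambda},\qquad \sigma=e^{\sqrt\Lambda},\qquad N=m^4,\qquad L=\lceil3\log_2N\rceil+2 .$$

To *flush* a color is to output its elements in arrival order until the buffer contains none. A *mark* is a pair $(c,\tau)$, and its weight is $w_c$. From time $\tau$ on, it makes the color $c$ elements that arrived by time $\tau$ *ready*.

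**Planned Marks:** We mark each color at each of its deadlines. Further marks are chosen as follows.

Let $P=[\tau,\tau')$ be a non-busy phase of $c$ with at least one element. Let $n_P(t)$ count its elements that have arrived by time $t$. A time $t\in P$ has *level* $j$ if $2^j\le n_P(t)<2^{j+1}$.

Let $\mu_{P,j}$ be the mass of the color $c$ blocks that end at a time of level $j$ in $(\tau,\tau')$. Add $\delta$ to $\mu_{P,j}$ if $j$ is the level of $\tau'-1$. For $j\ge0$ define
$$z_{P,j}=\mu_{P,j}+\frac1L\sum_{i=j}^{j+L-1}\mu_{P,i},\qquad I_{P,j}=\{t\in P: n_P(t)\ge2^j\},\qquad Z_j(t)=\sum_{P:\,t\in I_{P,j}}z_{P,j}.$$
By Lemma 1(b), $\sum_j\mu_{P,j}\le2\delta$. Hence $\sum_j32z_{P,j}\le1$.

Give $I_{P,j}$ the weight of $P$. For each $j$, choose a minimum-weight set of the intervals $I_{P,j}$ that covers every time $t$ at least $\lfloor32Z_j(t)\rfloor$ times. The values $32z_{P,j}\in[0,1]$ form a fractional solution to this problem. Its matrix is an interval matrix, so an integral solution of no greater weight can be found in polynomial time.

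For each chosen interval, mark the color of $P$ at the first time of $I_{P,j}$. By Lemma 1(a), all planned marks together have weight $O(\mathsf{LP})$.

**Notation for the Rules:** The algorithm decides which color to flush at time $k$ and whenever a flush ends. From time $n$ on, it flushes the remaining colors in any order, at total cost at most $\sum_cw_c\le\mathsf{LP}$.

Consider a decision time $t<n$. Let $A$ be the set of buffered elements, let $A_c$ be those of color $c$, and let $a_c=|A_c|$. The *credit* $g_c$ is the sum of $1-\beta_{i,t}$ over the color $c$ elements that the algorithm has already output. We add the argument $t$ when needed. By (4),
$$g:=\sum_cg_c=\sum_{e_i\in A}\beta_{i,t}. \tag{5}$$

Call $t$ *critical* if every $e_i\in A$ has $\beta_{i,t}<\epsilon$ and is not ready. Because of the marks at deadlines, each buffered element then belongs to the *current* phase of its color, the one containing $t$.

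At a critical time, a color in the buffer is *eligible* if $g_c\le4\epsilon a_c$. An eligible color exists, since (5) gives $g<\epsilon k$. Let $c(t)$ be an eligible color with the most buffered elements. Call their number $M(t)$ the *size* of $t$.

A critical time $t$ is a *drop* if Rule (iv) below flushed $c(t)$ at an earlier time $t_0$ in the current phase of $c(t)$, with $M(t_0)\ge\sigma M(t)$.

At a drop, sort the buffered colors by the deadlines of their current phases. The shortest prefix holding at least $9M(t)$ buffered elements is the set of *urgent* colors. It exists because $k\ge\sigma M(t)$.

**Algorithm:** At a decision time $t<n$, use the first rule that applies.

- **Rule (i)** If some $e_i\in A$ has $\beta_{i,t}\ge\epsilon$, flush its color.
- **Rule (ii)** If some $e_i\in A$ is ready, flush its color.
- **Rule (iii)** If $t$ is a drop with at most $m^2$ urgent colors, mark each of them at time $t$ and apply Rule (ii).
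- **Rule (iv)** Flush $c(t)$.

## 5 Analysis

We bound the cost of each rule in turn.

**Lemma 2.** *Rule (i) costs at most $\mathsf{LP}/\epsilon$. Rule (ii) costs at most the total weight of all marks.*

*Proof.* Suppose $e_i$ triggers Rule (i) at time $t$, and let $b$ be a block that outputs $e_i$ by time $t$. The flush reaches $e_i$ later than $b$ does. So every subsequent element of $b$ has arrived when the flush needs it, and the flush outputs the last element of $b$. Such blocks have mass at least $\epsilon$, and each block is charged in this way only once.

For Rule (ii), a flush outputs every remaining element made ready by the triggering mark. So each mark triggers at most one flush. ∎

**Critical Times:** The planned marks keep the total credit comparable to the size.

**Lemma 3.** *Let $t$ be critical, let $M=M(t)$, and let $Z=\sum_{j:\,2^j\le2M}2^jZ_j(t)$.*

- *(a) If the current phase $P$ of an eligible color is not busy, then $n_P(t)\le2M$.*
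- *(b) We have $g\le10M$ and $Z\le3M$.*
- *(c) The ineligible colors hold at most $3M/\epsilon$ buffered elements in total. In particular, $a_c\le3M/\epsilon$ for every $c$.*

*Proof.* (a) Lemma 1(d) gives $(n_P(t)-a_c)/4\le g_c\le4\epsilon a_c$. Thus $n_P(t)\le2a_c\le 2M$.

(b) We first bound the right side of (5). Ineligible colors contribute at most $\sum\epsilon a_c\le g/4$. At most one eligible color has a busy current phase, and it contributes at most $\epsilon M$.

Now consider the other eligible colors. Blocks that occupy slot $t$ have total mass at most $1$, so they contribute at most $M$. Any other contributing block ended inside the current phase $P$, at some level $j$, and contains fewer than $2^{j+1}$ buffered elements. Here $t\in I_{P,j}$, and $2^j\le2M$ by (a). These blocks therefore contribute at most $2Z$. Altogether $g\le g/4+(1+\epsilon)M+2Z$, so
$$g\le2M+3Z.$$

For a lower bound on $g$, take a chosen interval $I_{P,j}$ containing $t$. The elements of $P$ whose arrival ranks within $P$ lie in $(2^{j-1},2^j]$ are ready, so they have been output. There are at least $2^{j-1}$ of them, and each adds at least $1/4$ to $g$ by Lemma 1(d). Different pairs $(P,j)$ give disjoint sets of elements. Hence
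$$g\ge\sum_{j:\,2^j\le2M}2^{j-3}\big(32Z_j(t)-1\big)\ge4Z-M/2.$$
The two bounds give $Z\le5M/2$ and $g\le10M$.

(c) Each ineligible color has $a_c\le g_c/(4\epsilon)$. Sum over these colors and apply (b). ∎

**Growth of the Size:** We divide time into *windows*. If $k\le m$, there is a single window. Otherwise, a new window starts whenever $\lfloor\sum_c\varphi_c/N\rfloor$ increases. In that case the blocks occupying a slot in a given window have mass at most $N+1$, by the argument of Lemma 1(b). The last window is unbounded.

For $t'\ge t$, put $V(t,t')=\sum_{i\le t}(\beta_{i,t'}-\beta_{i,t})$.

**Lemma 4.** *Let $t$ be critical with size $M$, let $t'\ge t$, and let $V=V(t,t')$.*

- *(a) If the blocks occupying a slot in $(t,t']$ have mass $Y$, then $V\le10M+3YM/\epsilon$.*
- *(b) We have $\sum_{t<i\le t'}(1-\beta_{i,t'})\le V$. If $t'$ is critical, then $M(t')\le3M/\epsilon+2V$. If $t'\ge n+k$, then $V=k$.*
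- *(c) If $t$ and $t'$ lie in the same window, then $V=O(LM)$.*

*Proof.* (a) Elements outside $A(t)$ contribute at most $g(t)\le10M$. Each block contains at most $3M/\epsilon$ elements of $A(t)$.

(b) The first and last claims follow from (4). For the second, the buffer at time $t'$ holds at most $3M/\epsilon$ elements of any one color that arrived by time $t$. It holds at most $2V$ later elements, since each has $1-\beta_{i,t'}\ge1/2$.

(c) Elements outside $A(t)$ contribute $O(M)$. The ineligible colors and the color with a busy current phase hold $O(M/\epsilon)=O(LM)$ elements of $A(t)$, each contributing at most $1$. Colors with $1\le a_c<M/N$ exist only if $k>m$, and then they contribute at most $(N+1)M/N$ in total.

Let $c$ be any remaining color. Let $P$ be its current phase and $j$ the level of $t$ in $P$. Then $M/N\le n_P(t)\le2M$.

We claim that $n_P(u)\le N^2M$ for all $u\in P\cap[t,t']$. If $k\le m$, then Lemma 1(d) and (4) give $n_P(u)\le4k$. Otherwise, Lemma 1(d) and parts (a) and (b) give
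$$n_P(u)\le2M+4V(t,u)\le42M+12(N+1)M/\epsilon\le N^2M.$$
Consequently the level of every such $u$ lies in $[j,j+L-1]$. There are two cases.

- The deadline of $P$ is at most $t'$. Then $z_{P,j}\ge\delta/L$, and color $c$ contributes at most $a_c\le(2L/\delta)\,2^jz_{P,j}$.
- The deadline is later. Then the color $c$ blocks ending in $(t,t']$ have mass at most $Lz_{P,j}$, so they contribute at most $2L\cdot2^jz_{P,j}$. All other contributing blocks occupy slot $t'$. Over all remaining colors, those contribute at most $M$.

The remaining colors therefore contribute at most $(2L/\delta)Z+M=O(LM)$, by Lemma 3(b). ∎

**Lemma 5.** *Time can be divided into $G+1$ intervals, called segments, with two properties. Any two critical times in one segment have sizes within a factor $R=\Theta(L)$ of each other. Moreover, $\gamma G=O(X\log m/m^3)$.*

*Proof.* By Lemma 4(b,c), there is $R_0=\Theta(L)$ such that $M(t')\le R_0M(t)$ for critical times $t<t'$ in one window. The same parts give $k\le R_0M(t)$ for every critical $t$ in the last window.

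Make the last window one segment. In every other window, start a new segment at each critical time whose size is less than half that of the first critical time in the current segment. The first property then holds with $R=2R_0$.

If there is only one window, then $G=0$. Otherwise $k>m$, so $\gamma\le m$. Also $2X\ge N$, so the number of windows is $\omega\le1+2X/N\le4X/N$.

List the sizes of the first critical times of the segments, skipping segments with none. Append the value $k$, assigned to an imaginary window after the last. Two consecutive entries from one window decrease by a factor of more than $2$. Two consecutive entries that are $d\ge1$ windows apart increase by a factor of at most $N^{2d}$. This follows from Lemma 4(a,b) with $Y\le(d+1)(N+1)$.

The list starts with a value at most $k$ and ends with $k$, and the distances $d$ sum to at most $\omega$. Hence at most $2\omega\log_2N$ cuts were made inside windows. So $G=O(X\log N/N)$, and multiplying by $\gamma\le m$ finishes the proof. ∎

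**Drops:** For a drop $t$, let $P(t)$ be the current phase of $c(t)$.

**Lemma 6.** *Let $t$ be a drop of size $M$.*

- *(a) The phase $P(t)$ is busy.*
- *(b) If Rule (iii) is used at $t$, then $P(t)$ contains no later critical time.*
- *(c) Let $t'>t$ be a drop outside $P(t)$. Suppose the phases with deadlines in $(t,t']$ hold fewer than $9M$ elements of $A(t)$. Then $M(t')\le10M/\sigma$.*

*Proof.* (a) The algorithm has already output at least $\sigma M$ elements of $P(t)$. If this phase were not busy, Lemma 1(d) would give $g(t)\ge\sigma M/4$. This contradicts Lemma 3(b).

(b) Let $c=c(t)$. For a block $b$ spanning $P(t)$, let $h_b$ count its elements that arrived by time $t$ and that it outputs after $t$. Then $\sum x_bh_b\le a_c+g_c\le2M$. So the spanning blocks with $h_b\le8M$ have mass more than $1/4$.

Suppose $t'\in P(t)$ is a later critical time. Each of these blocks occupies all the slots $t+1,\dots,t'$. It first outputs its $h_b\ge1$ old elements, and then the earliest color $c$ elements that arrive after $t$. Thus at least $t'-t-8M$ of the $t'-t$ new elements have $\beta_{i,t'}>1/4>\epsilon$, and are not in $A(t')$.

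At least $9M$ elements of $A(t)$ are ready, so they are not in $A(t')$ either. This gives $|A(t')|\le k-9M+8M<k$, a contradiction.

(c) By (a) and Lemma 1(c), the phase $P(t')$ begins after $t$. At some time before $t'$, the buffer held at least $\sigma M(t')$ elements of $P(t')$. So at least that many elements of $A(t)$ have been output by time $t'$.

More than $\sigma M(t')-9M$ of these belong to phases that contain both $t$ and $t'$. Such phases are not busy, because the only busy phase containing $t$ is $P(t)$. Lemmas 1(d) and 3(b) now give
$$\big(\sigma M(t')-9M\big)/4\le g(t')\le10M(t').$$
The claim follows since $\sigma\ge400$. ∎

Put $K=1+\ln R/\ln(\sigma/10)=O(\sqrt\Lambda)$. A sequence of critical times in one segment has at most $K$ terms if each size is at most $10/\sigma$ times the previous one.

**Lemma 7.** *The marks placed by Rule (iii) have total weight $O(\sqrt\Lambda)\,\mathsf{LP}$.*

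*Proof.* Suppose Rule (iii) marks a color at time $t$, and let $Q$ be the current phase of that color. Let $t'\in Q$ be a later drop. By Lemma 6(b), $t'\notin P(t)$. The colors with deadlines at most $t'$ precede the color of $Q$ in the order used at $t$, so they hold fewer than $9M(t)$ elements. Lemma 6(c) gives
$$M(t')\le10M(t)/\sigma. \tag{6}$$

By (6), a phase receives at most $K$ such marks in the segment that contains its last time. These marks weigh $O(K)\,\mathsf{LP}$ in total.

Every other mark is placed in a phase that extends beyond the current segment. By (6) again, each of the first $G$ segments has at most $K$ drops that place such marks. These marks weigh at most $\gamma GKm^2=o(\mathsf{LP})$, by Lemma 5. ∎

Call a pair consisting of a busy phase $P$ and a segment *exceptional* if Rule (iv) is used at some drop $t$ in that segment with $P(t)=P$.

**Lemma 8.** *If there are $E$ exceptional pairs, then $\gamma E=O(KX/m)$.*

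*Proof.* Assume $E>0$. Then some drop has more than $m^2$ urgent colors, so $\Pi>m^2$ and $k>m$. In particular, $\gamma\le m$.

Let $D(t)$ count the phases with deadline at most $t$. Cut the segments further whenever $\lfloor D/m^2\rfloor$ increases. This gives at most $G+1+\Pi/m^2\le G+2\Pi/m^2$ pieces.

Choose one witnessing drop for each exceptional pair, and let $t<t'$ be two chosen drops in one piece. They lie in different busy phases, so $t'\notin P(t)$. Fewer than $m^2$ phases have deadlines in $(t,t']$. Those represented in $A(t)$ form a proper prefix of the urgent colors, so they hold fewer than $9M(t)$ elements.

Thus Lemma 6(c) applies, and each piece contains at most $K$ chosen drops. Hence $E\le K(G+2\Pi/m^2)$. Lemmas 1(a) and 5 finish the proof. ∎

**The Last Rule:** The leading term of Theorem 2 comes from the next lemma.

**Lemma 9.** *Rule (iv) costs at most $(1+o(1))(\Lambda/\ln\Lambda)\,\mathsf{LP}$.*

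*Proof.* Consider a use of the rule at time $t$, with color $c$ and size $M$. Call it *lasting* if $t$ is not in the last segment and
$$\sum_{e_i\in A_c(t)}(1-\beta_{i,u})\ge\epsilon M,$$
where $u$ is the last time of the segment containing $t$.

If $t_1<\dots<t_r$ are the lasting uses in one segment, then
$$\epsilon\sum_{i<r}M(t_i)\le g(t_r)\le10M(t_r).$$
So $r\le1+10R/\epsilon$. All lasting uses together cost $O(\gamma GR/\epsilon)=o(\mathsf{LP})$.

Now take a use that is not lasting. Let $e$ be the oldest element of $A_c(t)$. For a block $b\ni e$, let $\ell_b(t)$ count the elements of $b$ that precede $e$ and that $b$ outputs after time $t$. The algorithm has already output these elements, so
$$\sum_{b\ni e}x_b\,\ell_b(t)\le g_c\le4\epsilon M.$$

The blocks containing $e$ have mass $1$. Discard three kinds:

- Blocks that output $e$ by time $t$. They have mass at most $\epsilon$.
- Blocks with $\ell_b(t)>M/\rho$. They have mass at most $4\epsilon\rho$.
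- Blocks that contain all of $A_c(t)$ and start after the current segment. They have mass at most $\epsilon$, since the use is not lasting.

The remaining mass is at least $1-6\epsilon\rho=1-o(1)$. Charge $w_cx_b$ to each remaining block $b$. The charge is *early* if $t<s_b$ and *late* otherwise. It suffices to bound the sum of the charges.

*Early charges.* Suppose $b$ receives early charges at times $t<t'$. It contains the oldest elements of both $A_c(t)$ and $A_c(t')$, so it contains all of $A_c(t)$. Therefore
$$M(t)\le\ell_b(t')\le M(t')/\rho.$$
Since $b$ was not discarded at $t$, it starts in the segment of $t$. As $t<t'<s_b$, that segment contains $t'$ too. So $b$ receives at most $1+\log_\rho R$ early charges. These charges total at most $(1+\log_\rho R)\,\mathsf{LP}$.

*Late charges.* Suppose $b$ receives late charges at times $t<t'$. Then $b$ occupies every slot in $[t,t']$. For $v\in[t,t']$, let $d(v)$ count the color $c$ elements that have arrived by time $v$ and follow the element that $b$ outputs in slot $v$.

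In each step $b$ advances by one element and at most one element arrives, so $d$ is nonincreasing. Initially $d(t)=\ell_b(t)+M(t)$. During the flush that begins at $t$, the algorithm and $b$ advance together. So $d$ equals $\ell_b(t)$ when that flush ends. It follows that
$$M(t')\le d(t')\le\ell_b(t)\le M(t)/\rho. \tag{7}$$

Fix a phase $P$ of $c$. The color $c$ blocks that receive late charges during $P$ have mass at most $2$, by Lemma 1(b). A use that is not a drop has size more than $1/\sigma$ times that of every earlier use on $c$ in $P$. By (7), each block receives at most $1+\log_\rho\sigma$ late charges from such uses in $P$. Over all phases, these charges total $O(\sqrt\Lambda)\,\mathsf{LP}$.

Every other late charge comes from a drop, and so belongs to an exceptional pair. By (7), each block receives at most $1+\log_\rho R$ late charges per pair. These charges total at most $2\gamma E(1+\log_\rho R)=o(\mathsf{LP})$, by Lemma 8.

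Finally, $\ln R=\Lambda+O(1)$ and $\ln\rho=(1-o(1))\ln\Lambda$. So $\log_\rho R=(1+o(1))\Lambda/\ln\Lambda$. ∎

*Proof of Theorem 2.* By Lemmas 2 and 7, everything except Rule (iv) costs $O(1/\epsilon+\sqrt\Lambda)\,\mathsf{LP}=o(\Lambda/\ln\Lambda)\,\mathsf{LP}$. Lemma 9 bounds the rest. For bounded $m$, all these factors are constants. ∎

## 6 Lower Bound

We now prove Theorem 3. The notation in this section is independent of Sections 4 and 5. Put
$$T=\lfloor m^{1/3}\rfloor,\qquad H=\sum_{i=1}^{2T}\frac1i,\qquad S=\frac kH.$$
Let $J$ be the largest integer with $2(J^2+4)(2q)^J\le H$, where $q=J\lceil\ln J\rceil$. Since $\ln H=\ln\ln m+O(1)$, we have $J=(1+o(1))\ln\ln m/\ln\ln\ln m$.

Put $W=J^2T$, $\nu=\lceil(J^2+3)S\rceil$ and $n_0=0$. For $1\le j\le J$ define
$$n_j=\nu(2q)^j,\qquad S_j=\frac{k'-1-(1-1/q)\,n_j}{H}.$$
For large $m$ we have $H\le\frac12\ln k$, and the definitions give
$$W\le\gamma,\qquad n_J\le\frac k2,\qquad k-k'\le S,\qquad 2T+1\le S_j\le S,\qquad \frac{n_j}q-n_{j-1}\ge\nu. \tag{8}$$

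**The Instance:** There is one *heavy* color, of weight $W$. The input has $J$ stages. Stage $j$ uses $2T$ new *light* colors of weight $1$, numbered $1,\dots,2T$. It consists of the following batches.

- A heavy batch brings the total number of heavy elements that have arrived to $n_j$.
- Then come rounds $r=1,\dots,T$. For each light color $c\ge r$, the batch of round $r$ brings its total number of arrived elements to $\lfloor S_j/(c-r+1)\rfloor$.

A *gap* of $(q+1)k$ *filler* elements precedes the first batch and follows every batch. Filler colors have weight $1$. They play no role in the next lemma, and we fix them in the proof of Lemma 11.

**Lemma 10.** $\mathsf{OPT}_k\ge JW$.

*Proof.* Fix any schedule. A heavy or light run that has begun by the time a batch finishes arriving contains no element of a later batch. Otherwise it would occupy every slot of the intervening gap, and more than $k$ fillers would accumulate.

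Fix a stage $j$, and let $\theta_r$ be the time at which the batch of round $r$ finishes arriving. We assign runs of total cost at least $W$ to this stage.

Suppose an element of the $j$th heavy batch is output by time $\theta_T$. Assign its run to the stage. The $j$th heavy batch is the latest one represented in this run, so the run is assigned to no other stage.

Otherwise, the buffer holds at least $n_j-n_{j-1}$ heavy elements at each time $\theta_r$. By then, the light colors $c\ge r$ of this stage have received at least
$$S_j\sum_{i=1}^{2T-r+1}\frac1i-2T\ \ge\ S_j(H-1)-2T$$
elements. Let $D_r$ be the number of these that have been output by time $\theta_r$. The buffer has size $k$, so (8) gives
$$\begin{aligned}D_r&\ge n_j-n_{j-1}+S_j(H-1)-2T-k\\&=\frac{n_j}q-n_{j-1}-(k-k')-S_j-(2T+1)\\&\ge\nu-3S\ \ge\ J^2S.\end{aligned}$$

Consider a run of light color $c$ whose latest element arrived in round $r$. It has at most $S/(c-r+1)$ elements. It can count toward $D_{r'}$ only if $r\le r'\le c$. So it contributes at most $S$ to $\sum_rD_r$.

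That sum is at least $TJ^2S$. Hence the light colors of this stage have at least $J^2T=W$ runs. ∎

**Lemma 11.** *The fillers can be colored so that $\mathsf{LP}_{k'}\le(1+o(1))W$, using only maximal blocks.*

*Proof.* We first place the heavy and light blocks. They occupy disjoint slots during gaps, meaning slots at whose times fillers arrive.

Each light color is output as one block of mass $1$. Color $r<T$ is output in the gap after round $r$. Colors $T,\dots,2T$ are output in the gap after round $T$. This takes at most $S_jH\le k$ slots per gap.

The heavy color is split into $q$ copies of mass $1/q$. For $j\le J$, copy $j$ outputs the first $n_j$ heavy elements as one block, in the gap after the $j$th heavy batch. In the final gap, after the light blocks, each copy in turn outputs its remaining elements as one block. This takes at most $qk/2$ slots, so it fits. There are at most $J+q$ heavy blocks. Each is maximal and has length divisible by $q$.

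Let $v(t)$ be the sum of $1-\beta_{i,t}$ over the heavy and light elements that have arrived by time $t$. From the start of stage $j$ until its first heavy block ends, $v(t)\le n_j\le k'-1$. For the rest of the stage,
$$v(t)\le(1-1/q)\,n_j+S_jH=k'-1.$$

The fillers are also split into $q$ copies of mass $1/q$. Each copy outputs its next filler in every slot from $k'+1$ to $k'+n$, with two exceptions. All copies pause during light blocks. Each heavy block is divided into $q$ equal parts, and copy $i$ pauses during part $i$.

Every slot now has total mass $1$. Each filler copy pauses for as many slots as there are heavy and light elements, so it has exactly one slot per filler.

No filler is output before it arrives. Indeed, at a time $t\in[k',n]$ between heavy blocks, all copies have paused equally often. Each then has $k'-v(t)\ge1$ fillers waiting. During a heavy block a filler arrives at every step, so no copy's waiting count decreases.

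Cut the sequence of fillers wherever some copy pauses, and give each piece its own color. A light block causes at most one cut, common to all copies. A heavy block causes at most $q$ cuts. Each copy outputs each piece as a single block, which is maximal.

Constraints (1) and (2) now hold. Constraint (3) holds because every copy of every color outputs its elements in arrival order. The cost is at most
$$W\,\frac{J+q}{q}+2TJ+\big(1+2TJ+q(J+q)\big)=(1+o(1))\,W. \qquad ∎$$

Lemmas 10 and 11 prove Theorem 3. Taking $k'=k$ and combining it with Theorem 2 proves Theorem 1.

The inequalities (KC) do cut off this fractional solution. Take $k'=k$ and $t=\theta_r$ in stage $j$. Let $F$ consist of the arrived heavy elements and the arrived elements of this stage's light colors $c\ge r$. The computation in Lemma 10 shows that $|F|>k$.

Let $E'=\{e_1,\dots,e_t\}\setminus F$, and let $B'$ be the set of heavy blocks that have started by time $t$. The left side of (KC) is $0$, while the right side is $(|F|-k)(1-j/q)>0$.

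## References

1. Aboud, A.: Correlation clustering with penalties and approximating the reordering buffer management problem. Master's thesis, Technion (2008)
2. Adamaszek, A., Czumaj, A., Englert, M., Räcke, H.: Almost tight bounds for reordering buffer management. In: STOC, pp. 607–616 (2011)
3. Avigdor-Elgrabli, N., Im, S., Moseley, B., Rabani, Y.: On the randomized competitive ratio of reordering buffer management with non-uniform costs. In: ICALP, pp. 78–90 (2015)
4. Avigdor-Elgrabli, N., Rabani, Y.: An improved competitive algorithm for reordering buffer management. In: SODA, pp. 13–21 (2010)
5. Avigdor-Elgrabli, N., Rabani, Y.: A constant factor approximation algorithm for reordering buffer management. In: SODA (2013). arXiv:1202.4504
6. Avigdor-Elgrabli, N., Rabani, Y.: An optimal randomized online algorithm for reordering buffer management. In: FOCS, pp. 1–10 (2013)
7. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: SODA, pp. 106–115 (2000)
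8. Chakrabarty, D., Grant, E., Könemann, J.: On column-restricted and priority covering integer programs. In: IPCO (2010)
9. Chan, H.-L., Megow, N., Sitters, R., van Stee, R.: A note on sorting buffers offline. Theor. Comput. Sci. **423**, 11–18 (2012)
10. Englert, M., Westermann, M.: Reordering buffer management for non-uniform cost models. In: ICALP, pp. 627–638 (2005)
11. Im, S., Moseley, B.: New approximations for reordering buffer management. In: SODA, pp. 1093–1111 (2014)
12. Im, S., Moseley, B.: Weighted reordering buffer improved via variants of knapsack covering inequalities. In: ICALP (2015)
13. Kolliopoulos, S.G., Stein, C.: Approximating disjoint-path problems using packing integer programs. Math. Program. **99**, 63–87 (2004)
14. Räcke, H., Sohler, C., Westermann, M.: Online scheduling for sorting buffers. In: ESA, pp. 820–832 (2002)
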